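# A short proof of strong convergence of viscosity proximal point algorithms in an Hadamard space

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the two strong convergence theorems of Izuchukwu, Mebawondu, Aremu, Abass and Mewomo. They concern an implicit and an explicit viscosity algorithm for finding a common zero of finitely many monotone operators which is also a fixed point of a nonexpansive mapping in an Hadamard space. We assume that such a point exists, that the operators satisfy the range condition, that the resolvent parameters are bounded away from zero and that the viscosity weights tend to zero. For the explicit algorithm, these weights must also have a divergent sum and the averaging weights must be bounded away from 0 and 1. The proof shows that every ball about the solution is eventually invariant under the iteration mappings, which are contractions. It uses no Δ-convergence, no asymptotic regularity of the iterates and none of the sequence lemmas of Xu, Suzuki or Maingé. The original assumption that the resolvent parameters converge is not needed.

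**Keywords** Monotone operators · Viscosity iterations · Proximal point algorithm · Invariant balls · CAT(0) space

**Mathematics Subject Classification** 47H05 · 47H09 · 47H10 · 47J25

## 1 Introduction

An Hadamard space is a complete geodesic metric space $X$ of nonpositive curvature in the sense of Alexandrov. Such a space carries enough convexity for monotone operators to be defined on it, and so one can pose the problem

$$\text{find } x\in X \text{ such that } 0\in Ax, \tag{1.1}$$

where $A$ is monotone. Convex minimization and convex feasibility are special cases. The standard method for (1.1) is the Proximal Point Algorithm (PPA) of Martinet [14] and Rockafellar [17], which iterates the resolvents $J^A_{\lambda_n}$ of $A$. Khatibzadeh and Ranjbar [11] studied it in Hadamard spaces. To obtain strong convergence, Ranjbar and Khatibzadeh [16] added an anchor $u$, in the manner of Halpern:

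$$x_{n+1}=\alpha_n u\oplus(1-\alpha_n)J^A_{\lambda_n}x_n. \tag{1.2}$$

Izuchukwu, Mebawondu, Aremu, Abass and Mewomo [9] considered several operators $A_1,\dots,A_N$ together with a nonexpansive mapping $T$. Following Moudafi's viscosity method [15], they replaced the anchor by a contraction $h$. Their main results are the strong convergence of an implicit algorithm [9, Theorem 3.3] and of an explicit one [9, Theorem 3.7]. Their argument for the explicit algorithm obtains asymptotic regularity from a lemma of Suzuki [19], compares the iterates with an implicit path, and ends with a lemma of Xu [21].

A shorter method for iterations like (1.2) goes back to Maingé [13] and to Saejung and Yotkaew [18]. See Aoyama and Kohsaka [2] for viscosity iterations in Hilbert spaces. The simplest version in Hadamard spaces that we know, and the closest to our proof, is due to Khatibzadeh and Mohebbi [10, Theorem 2.3]. They show that the iterates are bounded and then apply the Saejung–Yotkaew lemma. To verify its hypothesis, they extract a Δ-convergent subsequence and use demiclosedness and the Δ-lower semicontinuity of the distance. Their theorem treats an explicit iteration with a constant anchor. Passing to a contraction takes a further comparison of two iterations, due to Suzuki [20] and studied in geodesic spaces by Kohlenbach and Pinto [12]. Dinis and Pinto [7] avoid weak compactness for a related iteration, by way of quantitative metastability estimates.

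In this paper we study the iteration mappings instead of the iterates. Let $\bar z$ be the expected limit, and freeze the anchor at $h(\bar z)$. We show that *each closed ball of positive radius about $\bar z$ is mapped into itself by all but finitely many of the resulting mappings* (Lemma 3.1). Since these mappings are contractions, the distance from the iterates to such a ball can be estimated directly (Lemma 3.2). Each theorem of [9] then follows in a few lines, under the original hypotheses and without requiring $\{\lambda_n\}$ to converge (Theorems 3.3 and 3.4). We do not even need to prove first that the iterates are bounded.

Several ingredients are borrowed. The expansion of the squared distance in Lemma 3.1 is the usual one for Halpern iterations, as in [10, (2.4)]. Freezing the anchor at $h(\bar z)$ is Suzuki's idea [20]. Lemma 2.4 is the asymptotic center argument of Edelstein [8] (see [6] for CAT(0) spaces). Our contribution is the invariant ball argument that joins them, of which we know no earlier use for these algorithms.

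## 2 Preliminaries

We collect the definitions and the standard facts that we use. No result of [9] is assumed.

**Definition 2.1** In a uniquely geodesic space $(X,d)$, for $t\in[0,1]$, let $tx\oplus(1-t)y$ be the point of the segment $[x,y]$ at distance $t\,d(x,y)$ from $y$. The space is an *Hadamard space* if it is complete and, for all $x,y,p\in X$ and $t\in[0,1]$,

$$d^2(tx\oplus(1-t)y,\,p)\le t\,d^2(x,p)+(1-t)\,d^2(y,p)-t(1-t)\,d^2(x,y). \tag{2.1}$$

From now on $X$ is an Hadamard space, and $B(z,\varepsilon)$ denotes the closed ball with center $z$ and radius $\varepsilon$. The metric is convex [3, 5]:

$$d\big(tx\oplus(1-t)y,\;tx'\oplus(1-t)y'\big)\le t\,d(x,x')+(1-t)\,d(y,y'). \tag{2.2}$$

For positive weights $\theta_0,\dots,\theta_N$ with sum 1, longer combinations are defined recursively, as in [9]:

$$\bigoplus_{i=0}^N\theta_ix_i:=(1-\theta_N)\Big(\bigoplus_{i=0}^{N-1}\frac{\theta_i}{1-\theta_N}x_i\Big)\oplus\theta_Nx_N .$$

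Induction on $N$, using (2.1) without its last term and (2.2) respectively, gives

$$d^2\Big(\bigoplus_i\theta_ix_i,\,p\Big)\le\sum_i\theta_i\,d^2(x_i,p),\qquad d\Big(\bigoplus_i\theta_ix_i,\bigoplus_i\theta_iy_i\Big)\le\sum_i\theta_i\,d(x_i,y_i). \tag{2.3}$$

The *quasilinearization* of Berg and Nikolaev [4] is

$$\langle\overrightarrow{xy},\overrightarrow{pq}\rangle:=\tfrac12\big(d^2(x,q)+d^2(y,p)-d^2(x,p)-d^2(y,q)\big).$$

It satisfies the Cauchy–Schwarz inequality $\langle\overrightarrow{xy},\overrightarrow{pq}\rangle\le d(x,y)\,d(p,q)$.

A mapping $R:X\to X$ is *nonexpansive* if it is 1-Lipschitz. Its fixed point set $F(R)$ is then closed and convex [10, Lemma 3.15]. If $C\subset X$ is nonempty, closed and convex, the nearest point projection $P_C$ is well defined and nonexpansive [3]. Moreover, a point $z\in C$ equals $P_Cx$ if and only if $d^2(x,z)+d^2(z,p)\le d^2(x,p)$ for all $p\in C$ [3]. That is,

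$$z=P_Cx\iff\langle\overrightarrow{zx},\overrightarrow{pz}\rangle\ge0\quad\forall p\in C. \tag{2.4}$$

The dual space $X^*$ of [1] consists of classes $[t\overrightarrow{ab}]$ with $t\in\mathbb R$ and $a,b\in X$. They act by $\langle[t\overrightarrow{ab}],\overrightarrow{xy}\rangle=t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$, and the zero element is $[t\overrightarrow{aa}]$.

**Definition 2.2** [11] An operator $A:X\to2^{X^*}$ is *monotone* if $\langle x^*,\overrightarrow{yx}\rangle\ge\langle y^*,\overrightarrow{yx}\rangle$ whenever $x^*\in Ax$ and $y^*\in Ay$. Its *resolvent* of order $\lambda>0$ is

$$J^A_\lambda x:=\{p\in X:[\tfrac1\lambda\overrightarrow{px}]\in Ap\}.$$

The *range condition* says that $J_\lambda^Ax\ne\emptyset$ for all $x\in X$ and $\lambda>0$.

The next two lemmas are essentially known, from [11] and [6, 8] respectively. We prove them for completeness.

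**Lemma 2.3** *Let $A$ be monotone and satisfy the range condition, and let $x\in X$, $\lambda>0$. Then*

(i) *$J^A_\lambda$ is single-valued and nonexpansive, and $F(J_\lambda^A)=A^{-1}(0)$;*

(ii) *$d^2(J^A_\lambda x,z)\le d^2(x,z)-d^2(x,J^A_\lambda x)$ for every $z\in A^{-1}(0)$;*

(iii) *$d(x,J^A_\lambda x)\le d(x,J^A_\mu x)$ for every $\mu\ge\lambda$.*

*Proof* By definition, $z\in J_\lambda^Az$ if and only if $0\in Az$. For $p\in J^A_\lambda x$ and $q\in J^A_\mu y$, monotonicity gives $\mu\langle\overrightarrow{px},\overrightarrow{qp}\rangle\ge\lambda\langle\overrightarrow{qy},\overrightarrow{qp}\rangle$, that is,

$$(\lambda+\mu)\,d^2(p,q)\le\mu\big[d^2(x,q)-d^2(x,p)\big]+\lambda\big[d^2(y,p)-d^2(y,q)\big].$$

Taking $\mu=\lambda$ gives $d^2(p,q)\le\langle\overrightarrow{xy},\overrightarrow{pq}\rangle\le d(x,y)\,d(p,q)$, hence (i). Taking $\mu=\lambda$ and $y=q=z$ gives (ii). Taking $y=x$ and $\mu>\lambda$ gives (iii). □

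**Lemma 2.4** *Let $\mathcal R$ be a family of nonexpansive mappings on $X$. Let $\{v_n\}$ be a bounded sequence with $d(v_n,Rv_n)\to0$ for each $R\in\mathcal R$. Then $\mathcal R$ has a common fixed point $c$ such that*

$$d^2(u,c)\le\limsup_{n\to\infty}d^2(u,v_n)\quad\forall u\in X.$$

*Proof* The function $\varphi(x):=\limsup_n d^2(x,v_n)$ is finite and continuous. By (2.1),

$$\inf\varphi\le t\varphi(x)+(1-t)\varphi(y)-t(1-t)\,d^2(x,y)\qquad\forall x,y\in X,\ t\in(0,1).$$

With $t=\frac12$, this shows that a minimizing sequence is Cauchy, so $\varphi$ has a minimizer $c$. Now put $y=c$, subtract $\varphi(c)$, divide by $t$ and let $t\to0$. We obtain

$$d^2(x,c)\le\varphi(x)-\varphi(c)\quad\forall x\in X. \tag{2.5}$$

The case $x=u$ gives the required inequality. For $R\in\mathcal R$ we have $d(Rc,v_n)\le d(c,v_n)+d(Rv_n,v_n)$, so $\varphi(Rc)\le\varphi(c)$. Hence $Rc=c$ by (2.5). □

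## 3 Main results

Throughout this section we make the following assumptions.

**(H)** $X$ is an Hadamard space, and $A_1,\dots,A_N:X\to2^{X^*}$ are monotone operators satisfying the range condition. The mapping $T:X\to X$ is nonexpansive, $h:X\to X$ is a contraction with coefficient $\tau\in(0,1)$, and

$$\Gamma:=F(T)\cap\bigcap_{i=1}^NA_i^{-1}(0)\ne\emptyset.$$

The weights $\theta_0,\dots,\theta_N\in(0,1)$ have sum 1, and $\lambda_n\ge\lambda>0$ for all $n\ge1$.

(The weights $\theta_i$ are written $\beta_i$ in [9].)

By Lemma 2.3(i), $\Gamma$ is the set of common fixed points of the nonexpansive mappings $T,J_\lambda^{A_1},\dots,J_\lambda^{A_N}$, so it is closed and convex. The contraction $P_\Gamma\circ h$ has a unique fixed point $\bar z$. By (2.4), this is the unique point of $\Gamma$ satisfying the variational inequality

$$\langle\overrightarrow{\bar z\,h(\bar z)},\overrightarrow{p\bar z}\rangle\ge0\quad\forall p\in\Gamma. \tag{3.1}$$

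Put

$$S_nx:=\theta_0x\oplus\theta_1J^{A_1}_{\lambda_n}x\oplus\cdots\oplus\theta_NJ^{A_N}_{\lambda_n}x.$$

Each $S_n$ is nonexpansive by (2.3) and Lemma 2.3(i). Given sequences $\{a_n\}$ and $\{\beta_n\}$ in $(0,1)$, define

$$G_n(u,x):=\beta_nx\oplus(1-\beta_n)\big(a_nu\oplus(1-a_n)TS_nx\big),\qquad\sigma_n:=(1-\beta_n)a_n.$$

Two applications of (2.2) give

$$d\big(G_n(u,x),G_n(u',x')\big)\le\sigma_n\,d(u,u')+(1-\sigma_n)\,d(x,x'). \tag{3.2}$$

**Lemma 3.1** *Assume (H), $a_n\to0$ and $\liminf_n\beta_n>0$. Let $u\in X$, $z=P_\Gamma u$ and $\varepsilon>0$. Then $G_n(u,\cdot)$ maps $B(z,\varepsilon)$ into itself for all large $n$.*

*Proof* Suppose not. Then for infinitely many $n$ there is a point $v_n$ with

$$d(v_n,z)\le\varepsilon<d(G_n(u,v_n),z).$$

We consider only these $n$. Put

$$y_n:=S_nv_n,\qquad w_n:=a_nu\oplus(1-a_n)Ty_n,\qquad r_n:=\sum_{i=1}^N\theta_i\,d^2(v_n,J^{A_i}_{\lambda_n}v_n).$$

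By (2.3) and Lemma 2.3(ii),

$$d^2(y_n,v_n)\le r_n,\qquad d^2(Ty_n,z)\le d^2(y_n,z)\le\varepsilon^2-r_n. \tag{3.3}$$

Apply (2.1) to $G_n(u,v_n)=\beta_nv_n\oplus(1-\beta_n)w_n$, subtract $\beta_n\varepsilon^2$ and divide by $1-\beta_n$. Then apply (2.1) to $w_n$ and use (3.3). This gives

$$\varepsilon^2+\beta_nd^2(v_n,w_n)<d^2(w_n,z)\le a_nd^2(u,z)+(1-a_n)(\varepsilon^2-r_n)-a_n(1-a_n)d^2(u,Ty_n),$$

and therefore

$$\beta_nd^2(v_n,w_n)+(1-a_n)r_n<a_n\big[d^2(u,z)-\varepsilon^2-(1-a_n)d^2(u,Ty_n)\big]. \tag{3.4}$$

We use (3.4) twice.

First, its right side is at most $a_nd^2(u,z)$, which tends to 0. Hence $d(v_n,w_n)\to0$ and $r_n\to0$. As $\{Ty_n\}$ is bounded, we also have $d(w_n,Ty_n)=a_nd(u,Ty_n)\to0$, so $d(v_n,Ty_n)\to0$. By (3.3) and Lemma 2.3(iii),

$$d(v_n,Tv_n)\le d(v_n,Ty_n)+\sqrt{r_n}\to0,\qquad d(v_n,J^{A_i}_\lambda v_n)\le\sqrt{r_n/\theta_i}\to0\quad(1\le i\le N).$$

Lemma 2.4 now provides $c\in\Gamma$ with $d^2(u,c)\le\limsup_nd^2(u,v_n)$.

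Second, the left side of (3.4) is nonnegative, so the bracket is positive. Hence

$$d^2(u,c)\le\limsup_n d^2(u,v_n)=\limsup_n\,(1-a_n)d^2(u,Ty_n)\le d^2(u,z)-\varepsilon^2.$$

This is impossible, because $z$ is the point of $\Gamma$ nearest to $u$. □

**Lemma 3.2** *Assume (H), $a_n\to0$ and $\liminf_n\beta_n>0$. Let $\rho>0$ and $e(x):=\max\{d(x,\bar z)-\rho,\,0\}$. Then there is an index $m$ such that*

$$e\big(G_n(h(x),x)\big)\le\big(1-(1-\tau)\sigma_n\big)\,e(x)\qquad\forall n\ge m,\ \forall x\in X. \tag{3.5}$$

*Proof* Take $m$ from Lemma 3.1 with $u=h(\bar z)$, $z=\bar z$ and $\varepsilon=(1-\tau)\rho$. Let $n\ge m$ and $x\in X$, and put $D:=\rho+e(x)$. Since $D\ge\max\{d(x,\bar z),\varepsilon\}$, the segment $[\bar z,x]$ contains a point $v\in B(\bar z,\varepsilon)$ with $d(x,v)\le D-\varepsilon$. By (3.2) and Lemma 3.1,

$$\begin{aligned}
d\big(G_n(h(x),x),\bar z\big)&\le d\big(G_n(h(x),x),G_n(h(\bar z),v)\big)+d\big(G_n(h(\bar z),v),\bar z\big)\\
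&\le\sigma_n\tau D+(1-\sigma_n)(D-\varepsilon)+\varepsilon\\
&=\rho+\big(1-(1-\tau)\sigma_n\big)\,e(x).
\end{aligned}$$

This proves (3.5). □

Both convergence theorems now follow from (3.5).

**Theorem 3.3** *Assume (H), and let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$. Then for each $n\ge1$ the equation*

$$x_n=\alpha_nh(x_n)\oplus(1-\alpha_n)TS_nx_n \tag{3.6}$$

*has a unique solution, and $\{x_n\}$ converges strongly to the unique solution $\bar z\in\Gamma$ of (3.1).*

*Proof* By (2.2), the right side of (3.6) is a contraction in $x_n$ with coefficient $1-(1-\tau)\alpha_n$. So $x_n$ exists and is unique. Take $a_n=\alpha_n$ and $\beta_n=\frac12$. Then $G_n(h(x_n),x_n)=x_n$. For any $\rho>0$, inequality (3.5) forces $e(x_n)=0$, that is, $d(x_n,\bar z)\le\rho$, for all large $n$. □

**Theorem 3.4** *Assume (H). Let $\{\alpha_n\}$, $\{\beta_n\}$, $\{\gamma_n\}$ be sequences in $(0,1)$ with $\alpha_n+\beta_n+\gamma_n=1$ such that*

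(i) *$\lim_n\alpha_n=0$ and $\sum_n\alpha_n=\infty$;*

(ii) *$0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.*

*For any $x_1\in X$, define*

$$\begin{cases}
y_n=\theta_0x_n\oplus\theta_1J^{A_1}_{\lambda_n}x_n\oplus\cdots\oplus\theta_NJ^{A_N}_{\lambda_n}x_n,\\[2pt]
w_n=\frac{\alpha_n}{1-\beta_n}h(x_n)\oplus\frac{\gamma_n}{1-\beta_n}Ty_n,\\[2pt]
x_{n+1}=\beta_nx_n\oplus(1-\beta_n)w_n,\qquad n\ge1.
\end{cases} \tag{3.7}$$

*Then $\{x_n\}$ converges strongly to the unique solution $\bar z\in\Gamma$ of (3.1).*

*Proof* Take $a_n=\alpha_n/(1-\beta_n)$. Then $a_n\in(0,1)$, $a_n\to0$, $\sigma_n=\alpha_n$ and $x_{n+1}=G_n(h(x_n),x_n)$. For any $\rho>0$, iterating (3.5) gives

$$e(x_{n+1})\le e(x_m)\prod_{k=m}^n\big(1-(1-\tau)\alpha_k\big)\longrightarrow0,$$

because $\sum_k\alpha_k=\infty$. Thus $\limsup_nd(x_n,\bar z)\le\rho$ for every $\rho>0$. □

Taking $T$ to be the identity and $h$ constant, we obtain the following.

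**Corollary 3.5** *Assume (H) with $T=I$ and $h\equiv u\in X$. Under the parameter conditions of Theorems 3.3 and 3.4 respectively, the sequences (3.6) and (3.7) converge strongly to the common zero of $A_1,\dots,A_N$ nearest to $u$.*

**Remark 3.6** Theorem 3.3 is [9, Theorem 3.3] without the assumption $\sum_n\alpha_n=\infty$. Theorem 3.4 is [9, Theorem 3.7] without the assumption $\lambda_n\to\lambda$. Its proof uses $\limsup_n\beta_n<1$ only to ensure that $\alpha_n/(1-\beta_n)\to0$, so the latter condition may replace it.

## 4 Applications to some optimization problems

We indicate how the three problems considered in [9] are covered. In this section $X$, $h$, $\theta_i$ and $\lambda_n$ are as in (H), the mapping $T:X\to X$ is nonexpansive, and $\alpha_n,\beta_n,\gamma_n$ are as in Theorem 3.4.

Let $f:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Its subdifferential

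$$\partial f(x):=\{x^*\in X^*:f(y)\ge f(x)+\langle x^*,\overrightarrow{xy}\rangle\ \ \forall y\in X\}$$

is monotone and satisfies the range condition, and its zeros are the minimizers of $f$ [1, 11]. Let $\delta_C$ be the indicator function of a nonempty closed convex set $C$, equal to 0 on $C$ and to $\infty$ elsewhere. Then (2.4) gives $J_\mu^{\partial\delta_C}=P_C$ for every $\mu>0$.

### 4.1 Variational inequalities

For $C$ nonempty, closed and convex, let $\Omega$ be the set of $x\in C$ with $\langle\overrightarrow{(Tx)x},\overrightarrow{xy}\rangle\ge0$ for all $y\in C$. By (2.4), $\Omega=F(P_C\circ T)$. Suppose that $\Omega\neq\emptyset$. Then (3.7), with $N=1$, $A_1=\partial\delta_C$ and $P_C\circ T$ in place of $T$, converges strongly to a point of $\Omega$.

If $T$ itself is kept in the algorithm, as in [9, Theorem 4.1], Theorem 3.4 applies when $C\cap F(T)\ne\emptyset$. The assumption $\Omega\ne\emptyset$ alone is then insufficient: for $X=\mathbb R$, $C=\{0\}$ and $T\equiv h\equiv1$, we have $\Omega=\{0\}$ but $x_n\to1$.

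### 4.2 Finite families of minimization problems

Let $f_1,\dots,f_N$ be proper, convex and lower semicontinuous, and suppose that they have a common minimizer in $F(T)$. Then (3.7) with $A_i=\partial f_i$ converges strongly to such a minimizer.

### 4.3 Convex feasibility

Let $C_1,\dots,C_N$ be closed convex sets with nonempty intersection. Then (3.7), with $T=I$ and $P_{C_i}$ in place of $J^{A_i}_{\lambda_n}$, converges strongly to a point of $\bigcap_iC_i$.
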